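\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{Optimal investment with non-Gaussian autoregressive prices and exponential utility: long-horizon asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor with exponential utility trades $d$ assets whose prices follow an autoregression of finite order, possibly nonlinear and non-Gaussian. Let $e^{-V(x)}$ be the transition density along the constant path at $x$. If $V$ grows at least linearly, and under regularity and convexity-type conditions on the density, we show that the optimal certainty equivalent for horizon $T$ and initial price $x$ is $\frac d2\log T!+Tw(x)+o(T)$. Here $w$ is the largest convex solution of the Monge--Amp\`ere equation $\det\nabla^2w=(2\pi)^de^{2(w-V)}$. For linear models satisfying these conditions, the dependence on the autoregression coefficients is explicit. We also find the value up to $O(T)$ in two one-asset models where the leading term can change: power-type mean reversion with Gaussian noise, and a class of linear processes, including fractionally integrated ones, whose noise density decays at least exponentially and has a polynomially bounded logarithm.
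\end{abstract}

\textbf{MSC (2020):} Primary 93E20; Secondary 91G10, 35J96.

\smallskip

\textbf{Keywords:} expected utility maximization; non-Gaussian autoregression; memory; Monge--Amp\`ere equation

\section{Introduction}

When a price depends on its own past, an investor can profit from watching it. How large is this profit over a long horizon? And how much of the answer is due to the memory of the price, rather than to the distribution of the shocks that drive it?

De\'ak and R\'asonyi \cite{dr} settled the first question for exponential utility and the process $X_{t+1}-X_t=\beta X_t+\sigma\varepsilon_{t+1}$ with standard Gaussian noise. By their Theorem 2.1, the optimal certainty equivalent for horizon $T$ and $X_0=x$ is
\begin{equation}\label{DR}
\frac12\sum_{j=0}^{T-1}\log(1+\beta^2j)+\frac{\beta^2x^2}{2\sigma^2}\,T .
\end{equation}
They also found the optimal strategy and treated a stationary initial value. Gaussian vector autoregressive returns were studied in \cite{bps}. Dolinsky and Zuk \cite{dz} solved the problem for one asset with an arbitrary nondegenerate Gaussian law, and Dolinsky \cite{dol} derived from this the growth rate for discretely sampled fractional Brownian motion. All these results rest on computations with quadratic forms. Nonlinear mean reversion has been treated in continuous time, with Brownian noise, in \cite{gnr,hr}, where the order of growth is determined.

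The present paper extends the asymptotic conclusions of \cite{dr} to a large class of non-Gaussian and nonlinear autoregressions, of any finite order and dimension. Within this class the leading term $\frac d2T\log T$ depends only on the number $d$ of assets. The model enters the term of order $T$, through a Monge--Amp\`ere equation. Two further theorems show how weak mean reversion and long memory change the leading term. Our results are asymptotic: for linear Gaussian models the exact formulae of \cite{dr,dz} remain more precise.

Equations of this type go back to Cheng and Yau \cite{cy}. Their link with martingales of maximal entropy was developed, for continuous martingales on a simplex, in \cite{bb,bwz}. Cohen and Dolinsky \cite{cd} obtained a related volatility control problem as a limit of exponential indifference prices in a Gaussian random walk. We use no result from these papers. Our strategies are built from the gradient of a convex function, weighted by the remaining time, an idea also found in \cite{gnr,hr}. Our upper bounds use entropy duality \cite{fr} and the relaxed limits of Barles and Souganidis \cite{bs}.

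The rest of this section describes the model. The theorems are stated in Section 2 and proved in Section 3.

There is a bank account with zero interest and there are $d$ risky assets with prices $X_t\in\R^d$. Fix $k\geq1$. A \emph{history} is a vector $z=(z_{1-k},\dots,z_0)\in(\R^d)^k$, whose last entry $z_0$ is the current price. Given the past, $X_t$ has density
\[
y\mapsto p(z,y)=e^{-\ell(z,y)},\qquad z=(X_{t-k},\dots,X_{t-1}).
\]
We write $\E_z$ for expectation when the initial history is $z$. A strategy $\phi$ is a sequence of $\R^d$-valued Borel functions $\phi_t$ of the prices up to time $t-1$. Its gain, its certainty equivalent and the optimal certainty equivalent are
\[
L_T^\phi=\sum_{t=1}^T\phi_t\cdot(X_t-X_{t-1}),\qquad
C_T(z;\phi)=-\log\E_ze^{-L_T^\phi},\qquad C_T(z)=\sup_\phi C_T(z;\phi).
\]
Thus $-e^{-C_T(z)}$ is the maximal expected utility for $U(x)=-e^{-x}$. Put
\[
V(x)=\ell(x,\dots,x),
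\]
and let $G$ be the largest convex function below $V$.

Call a continuous function $H:\R^d\to\R$ \emph{confining} if $\liminf_{|x|\to\infty}H(x)/|x|>0$ and
\[
\lim_{|x|\to\infty}\ \sup_{|y-x|\leq e^{-\delta H(x)}}\frac{H(y)}{H(x)}=1\qquad\text{for every }\delta>0 .
\]
Given the first condition, the second holds, for instance, if $H$ is locally Lipschitz with a polynomially bounded gradient. The assumptions of the main theorem are the following.
\begin{enumerate}
\item[(A1)] $p$ is continuous, positive and bounded, and $\sup_z\int\sqrt{p(z,y)}\,dy<\infty$.
\item[(A2)] $V$ is confining.
\item[(A3)] For each $\delta\in(0,1)$ there are a constant $K_\delta$ and Borel functions $\theta_i$ such that, everywhere,
\[
\ell(y_0,\dots,y_k)\geq(1-\delta)G(y_0)-K_\delta+\sum_{i=1}^k\theta_i(y_0,\dots,y_{i-1})\cdot(y_i-y_{i-1}).
\]
\end{enumerate}
We check in Section 3 that they hold in the two models below, where the $\varepsilon_t$ are i.i.d.\ with density $f$.
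\begin{enumerate}
\item[(L)] $X_t=A_1X_{t-1}+\dots+A_kX_{t-k}+\varepsilon_t$, where $B:=I-A_1-\dots-A_k$ is invertible and $-\log f$ is confining. No stability, symmetry or log-concavity is required. Laplace noise, logistic noise and finite Gaussian mixtures are all allowed.
\item[(N)] $X_t=F(X_{t-1})+\sigma(X_{t-1})\varepsilon_t$, where $F$ and the matrix $\sigma$ are continuous, $\sigma$ and $\sigma^{-1}$ are bounded, $f$ is positive and log-concave, and $V$ is confining.
\end{enumerate}

\section{Results}

A convex function has a second-order Taylor expansion almost everywhere, by Alexandrov's theorem. We call a convex $v:\R^d\to\R$ a \emph{subsolution} if $\det\nabla^2v\geq(2\pi)^de^{2(v-V)}$ almost everywhere.

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{enumerate}
\item There is a largest subsolution $w$. It satisfies
\begin{equation}\label{MA}
\det\nabla^2w=(2\pi)^de^{2(w-V)}
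\end{equation}
almost everywhere, and $w/G\to1$ at infinity. Any convex $C^2$ solution $v$ of \eqref{MA} with $v/G\to1$ at infinity equals $w$.
\item As $T\to\infty$, uniformly for $z$ in compact sets,
\begin{equation}\label{expansion}
C_T(z)=\frac d2\log T!+Tw(z_0)+o(T).
\end{equation}
\item Fix $z$, and let the strategies $\phi^T$ satisfy $C_T(z;\phi^T)\geq C_T(z)-o(T)$. Then the distance of $-\phi_1^T/T$ from the subdifferential $\partial w(z_0)$ tends to $0$. In particular, $\phi_1^T=-T\nabla w(z_0)+o(T)$ if $w$ is differentiable at $z_0$.
\item If the initial history is random and $\mathcal S$ is the support of the law of $X_0$, then
\[
-\log\inf_\phi\E e^{-L_T^\phi}=\frac d2\log T!+T\min_{\mathcal S}w+o(T).
\]
\end{enumerate}
\end{theorem}

In the linear model the roles of memory and noise separate. Let $w_f$ be the function $w$ belonging to i.i.d.\ prices with density $f$, that is, to $V=-\log f$.

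\begin{corollary}\label{linear}
In model (L),
\[
C_T(z)=\frac d2\log T!+T\bigl(\log|\det B|+w_f(Bz_0)\bigr)+o(T).
\]
\end{corollary}

To this order the autoregression coefficients matter only through their sum. Let $d=k=1$ and $B=-\beta\neq0$. For $N(0,\sigma^2)$ noise, part 1 of the theorem identifies $w_f(y)=y^2/(2\sigma^2)$, in agreement with \eqref{DR}. For Laplace noise, $f(y)=\frac12e^{-|y|}$, it identifies $w_f(y)=|y|-\log(1+|y|)+\frac12\log\frac2\pi$, a $C^2$ function with second derivative $(1+|y|)^{-2}$. In this case
\[
C_T(x)=\frac12\log T!+T\left(|\beta x|+\log\frac{|\beta|\sqrt{2/\pi}}{1+|\beta x|}\right)+o(T),
\qquad \frac{\phi_1^T}{T}\to-\frac{\beta^2x}{1+|\beta x|}.
\]
So the rescaled optimal position is a bounded function of the price, whereas it is linear for Gaussian noise.

As in \cite{dr}, the superlinear term is the reward for using incoming information. Start model (L) from the history $(x,\dots,x)$. The vector $(\varepsilon_t-Bx)_{t\leq T}$ is an invertible linear function of the price increments. Hence deterministic strategies yield exactly the gains $\sum_tb_t\cdot(\varepsilon_t-Bx)$, and their optimal certainty equivalent is only $T\sup_b\{-\log\E e^{-b\cdot(\varepsilon_1-Bx)}\}$.

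Some tail condition on the noise is necessary. If the noise in the linear recursion has $\E e^{b\cdot\varepsilon_1}=\infty$ for all $b\neq0$, each trading period contributes a conditional factor $1$ or $\infty$ to $\E_ze^{-L_T^\phi}$, so $C_T=0$. The next theorem shows that, even for Gaussian noise, the linear growth in (A2) cannot be replaced by any smaller power.

\begin{theorem}\label{weak}
Let $d=1$, $X_0=0$, $\alpha,\gamma>0$ and
\[
X_t=X_{t-1}-\alpha\operatorname{sgn}(X_{t-1})|X_{t-1}|^\gamma+\varepsilon_t
\]
with i.i.d.\ standard Gaussian $\varepsilon_t$, so that $V(x)=\frac12\alpha^2|x|^{2\gamma}+\frac12\log2\pi$. Then
\[
C_T=\begin{cases}\dfrac{1}{4(1-\gamma)}\,T\log T+O(T)&\text{if }\gamma<1/2,\\[2ex]
\dfrac12\,T\log T+O(T)&\text{if }\gamma\geq1/2.\end{cases}
\]
\end{theorem}

Our last result allows memory of unbounded length. Let $d=1$, $X_0=0$ and
\begin{equation}\label{filter}
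\sum_{i=1}^tr_{t-i}(X_i-X_{i-1})=\varepsilon_t,\qquad t\geq1,
\end{equation}
with real $r_j$ and $r_0=1$. Every process $X_t=\sum_{j=0}^{t-1}c_j\varepsilon_{t-j}$ with $c_0=1$ has this form. Put $S_n=(r_0^2+\dots+r_{n-1}^2)^{1/2}$, and define $C_T$ as before.

\begin{theorem}\label{long}
Let the $\varepsilon_t$ in \eqref{filter} be i.i.d.\ with density $f$. Suppose that, for some $K>0$ and all $y$ and $n$,
\[
|y|/K-K\leq-\log f(y)\leq K(1+|y|)^K,\qquad S_{2n}\leq KS_n .
\]
Then $C_T=T\log S_T+O(T)$.
\end{theorem}

For Gaussian noise this follows from \cite[Corollary 1.3]{dz}, which gives $C_T=\sum_{n=1}^T\log S_n$. The new point is that the law of the noise affects only the $O(T)$ term. For example, for prices fractionally integrated of order $h<1$ we have $\sum_jr_j\zeta^j=(1-\zeta)^{h-1}$ and $r_j\sim j^{-h}/\Gamma(1-h)$. For every noise covered by the theorem, $C_T=(\frac12-h)T\log T+O(T)$ if $h<\frac12$, $C_T=\frac12T\log\log T+O(T)$ if $h=\frac12$, and $C_T=O(T)$ if $\frac12<h<1$.

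\section{Computations and proofs}

The letter $K$ denotes finite constants that may change from line to line and never depend on $T$. Set
\[
a_T=\frac d2\log T!,\qquad \psi(x)=\sqrt{1+|x|^2},\qquad \omega(y)=\min\{|y|^2,|y|\}.
\]
For a differentiable convex $u$, let $D_u(x,y)=u(y)-u(x)-\nabla u(x)\cdot(y-x)\geq0$.

\begin{lemma}\label{elem}
For $x,y\in\R^d$ and $\lambda>0$,
\[
D_\psi(x,y)\geq\frac{\omega(y-x)}{16\psi(x)^3},\qquad \int_{\R^d}e^{-\lambda\omega(y)}dy\leq K(\lambda^{-d/2}+\lambda^{-d}).
\]
\end{lemma}

\begin{proof}
The eigenvalues of $\nabla^2\psi$ are $\psi^{-3}$ (once) and $\psi^{-1}$ ($d-1$ times). On the unit ball around $x$ we have $\psi\leq2\psi(x)$, so Taylor's formula gives the first bound there. Convexity along rays from $x$ extends it to all $y$. The second bound follows from $e^{-\lambda\omega(y)}\leq e^{-\lambda|y|^2}+e^{-\lambda|y|}$.
\end{proof}

All our lower bounds come from pathwise inequalities. We denote price paths by $(x_t)$ and write $\Delta x_t=x_t-x_{t-1}$ and $D_t=D_\psi(x_{t-1},x_t)$.

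\begin{definition}
For Borel functions $F,F'$ of the path up to time $T$, we write $F\succeq F'$ if there is a strategy $\phi$ such that $F+L_T^\phi\geq F'$ on every path.
\end{definition}

This relation is transitive, and it is preserved by sums and positive multiples. For a differentiable convex $u$ and $0\leq s\leq t$, the tangent inequality and telescoping give
\begin{equation}\label{rules}
u(x_t)\succeq u(x_s),\qquad u(x_t)\succeq u(x_0)+\sum_{i=1}^tD_u(x_{i-1},x_i).
\end{equation}
If $(X_1,\dots,X_T)$ has density $e^{-F}$ and $F\succeq F'$, then the corresponding strategy satisfies
\begin{equation}\label{primal}
C_T(z;\phi)\geq-\log\int e^{-F'}dx_1\cdots dx_T .
\end{equation}

Until Theorem \ref{main} is proved we assume (A1)--(A3). Here $F=\sum_{t=1}^T\ell_t$, where $\ell_t=\ell(x_{t-k},\dots,x_t)$, and $\ell$ is bounded below. Fix $c>0$ with $V\geq2c\psi-K$; then also $G\geq2c\psi-K$. Put
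\[
\M[v]=\tfrac12\log\det\bigl(\nabla^2v/2\pi\bigr).
\]
A convex $v$ is a subsolution exactly when $v\leq V+\M[v]$ almost everywhere. Fix a smooth probability density $\chi$ supported in the unit ball. For continuous $g$ and $0<r\leq1/2$, let
\[
g_r(x)=\int g\bigl((1-r)x+ry\bigr)\chi(y)\,dy .
\]
This function is smooth, it is convex if $g$ is, and $g_r\to g$ locally uniformly as $r\to0$.

\begin{lemma}\label{subs}
Let $0<\delta\leq1$.
\begin{enumerate}
\item[(a)] The function $(1-\delta)G+\delta c\psi-K$ is a subsolution if $K$ is large enough.
\item[(b)] The maximum of two subsolutions is a subsolution.
\item[(c)] Every subsolution $v$ satisfies $v_r\leq V_r+\M[v_r]-d\log(1-r)$ everywhere.
\item[(d)] Every subsolution $v$ satisfies $v\leq(1+\delta)G+K$, with $K$ depending on $\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $v=(1-\delta)G+\delta c\psi$ we have $\M[v]\geq\M[\delta c\psi]\geq-K-\frac{d+2}2\log\psi$ almost everywhere. Also $v-V\leq\delta(c\psi-V)\leq K-\delta c\psi$. Hence $v-V-\M[v]$ is essentially bounded above.

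(b) At almost every point, both functions and their maximum have second-order expansions. The maximum touches one of them from above there, so its Hessian is at least as large.

(c) The distributional Hessian of a convex function is a positive semidefinite matrix measure, whose absolutely continuous part is the pointwise Hessian \cite[Sections 6.3--6.4]{eg}. Therefore
\[
\nabla^2v_r(x)\geq(1-r)^2\int\nabla^2v\bigl((1-r)x+ry\bigr)\chi(y)\,dy .
\]
Since $\log\det$ is increasing and concave, Jensen's inequality gives the claim.

(d) We use a barrier of Keller--Osserman type,
\begin{equation}\label{barrier}
b(\xi)=-\sum_{i=1}^d\log(1-\xi_i^2),\qquad\xi\in(-1,1)^d .
\end{equation}
Its Hessian is diagonal with entries in $(0,4(1-\xi_i^2)^{-2}]$, so $\M[b]\leq b$. Fix $x$ and $s>0$. The function $v_r(y)-b((y-x)/s)$ attains its maximum at a point $y$ of the cube $x+(-s,s)^d$. At that point $\M[v_r](y)\leq b((y-x)/s)-d\log s$. By (c) and $b(0)=0$,
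\[
v_r(x)\leq v_r(y)-b\bigl((y-x)/s\bigr)\leq V_r(y)-d\log s-d\log(1-r).
\]
Letting $r\to0$ gives $v(x)\leq\max_{x+[-s,s]^d}V-d\log s$. Take $s=e^{-\delta V(x)/(2d)}/\sqrt d$. By (A2), $v(x)\leq(1+\delta)V(x)+K$ for large $|x|$, and hence for all $x$ after enlarging $K$. So the convex function $(v-K)/(1+\delta)$ lies below $V$, and thus below $G$.
\end{proof}

The next lemma turns a subsolution into a smooth function whose gradient can be traded.

\begin{lemma}\label{prep}
Let $v$ be a subsolution, $\eta>0$ and $\Lambda\in\R$. There are a smooth convex $u$, a Borel function $W$, a constant $J>0$ and real numbers $e_j$, with $e_j\leq3\eta$ for all large $j$, such that:
\begin{enumerate}
\item[(i)] $u\geq\min\{v,\Lambda\}-\eta$, and $W-u$ is bounded below;
\item[(ii)] $\int e^{-jD_u(x,y)}dy\leq j^{-d/2}e^{W(x)-u(x)+e_j}$ for all $x$ and all $j\geq1$;
\item[(iii)] $\ell_t\succeq W(x_{t-k})-J\sum_{i=t-k+1}^tD_i$ whenever $k\leq t\leq T$.
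\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{subs}(a),(b) we may assume $v\geq c\psi-K_0$ with $K_0\geq0$. We take
\[
u=(1-4\delta)v_r+\delta c\psi,\qquad 0<\delta\leq1/8,
\]
and choose first $\delta$, then a radius $R$, and then $r$.

Since $v_r(x)\geq c(|x|-1)/2-K_0$, there is a closed ball $\mathcal B$, independent of $\delta$ and $r$, outside which $u\geq\Lambda$. Fix $\delta$ so small that
\begin{equation}\label{delta}
4\delta\max_{\mathcal B}|v|<\eta,\qquad 4\delta K_0-\tfrac d2\log(1-4\delta)<\eta .
\end{equation}
Then $u\geq\min\{v,\Lambda\}-\eta$ everywhere for all small $r$.

By convexity, $v_r\leq(1-r)v+r\max_{|y|\leq1}v(y)\leq v+K$. So Lemma \ref{subs}(d) gives $u\leq(1-2\delta)G+K$. Since $D_u\geq\delta cD_\psi$, Lemma \ref{elem} gives
\begin{equation}\label{Ij}
I_j(x):=\log\Bigl(j^{d/2}\int e^{-jD_u(x,y)}dy\Bigr)\leq K+3d\log\psi(x),\qquad j\geq1 .
\end{equation}
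Neither constant depends on $r$. As $G$ grows at least linearly, there is an $R$, independent of $r$, such that
\begin{equation}\label{far}
\max\{I_j(x),0\}\leq(1-\delta)G(x)-K_\delta-u(x)\qquad\text{for }|x|>R,\ j\geq1,
\end{equation}
where $K_\delta$ is the constant in (A3).

Uniformly on $|x|\leq R$, as $r\to0$, we have $u\leq v+4\delta K_0+o(1)$. By Lemma \ref{subs}(c) we also have $\M[u]\geq\frac d2\log(1-4\delta)+v-V-o(1)$ there. By \eqref{delta} we can therefore fix a small $r$ with
\begin{equation}\label{near}
-\M[u]\leq V-u+\eta\qquad\text{on }|x|\leq R .
\end{equation}
Define $W=V-\eta$ on $|x|\leq R$ and $W=(1-\delta)G-K_\delta$ elsewhere. Then (i) holds.

Substitute $y=x+h/\sqrt j$ in \eqref{Ij}. For $|x|\leq R$ the integrand is at most $e^{-\omega(h)/K}$, and it converges locally uniformly in $(x,h)$ to $\exp(-\frac12h\cdot\nabla^2u(x)h)$. Hence $I_j\to-\M[u]$ uniformly on $|x|\leq R$. Together with \eqref{far} and \eqref{near}, this proves (ii).

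We claim that for large $J$,
\begin{equation}\label{penalty}
\ell(y_0,\dots,y_k)\geq V(y_0)-\eta-J\sum_{i=1}^kD_\psi(y_{i-1},y_i)\qquad\text{if }|y_0|\leq R .
\end{equation}
By uniform continuity there is $\rho\in(0,1)$ such that this holds, even with $J=0$, when all $|y_i-y_{i-1}|\leq\rho$. Otherwise take the first $i$ with $|y_i-y_{i-1}|>\rho$. Then $|y_{i-1}|\leq R+k$, so $D_\psi(y_{i-1},y_i)$ exceeds a positive constant by Lemma \ref{elem}. As $\ell$ is bounded below, \eqref{penalty} follows. To get (iii), use \eqref{penalty} if $|x_{t-k}|\leq R$, and otherwise hold the positions $-\theta_i$ from (A3) in periods $t-k+i$. This is a strategy, since the choice is made at time $t-k$.
\end{proof}

\begin{lemma}\label{lower}
Let $v$ be a subsolution, $\eta>0$ and $\Lambda\in\R$. For all large $T$ there is a strategy $\phi$ such that
\[
C_T(z;\phi)\geq a_T+T\bigl(\min\{v(z_0),\Lambda\}-5\eta\bigr)\qquad\text{for every history }z .
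\]
\end{lemma}

\begin{proof}
Take $u,W,J,e_j$ from Lemma \ref{prep}. No constant below depends on $z$. Fix an integer $N$ with $Nc/2\geq Jk+1+k$, and put $n=T-N-k$ and $m=n-k$. Using (iii) for $k\leq t\leq n$ and $\ell_t\geq-K$ for $t<k$, we get
\begin{equation}\label{s1}
\sum_{t=1}^n\ell_t\succeq\sum_{s=0}^mW(x_s)-Jk\sum_{i=1}^nD_i-K .
\end{equation}
The last $N$ periods pay for the negative sum. Indeed, for $t>n+k$, (A3) with $\delta=1/2$ and \eqref{rules} give $\ell_t\succeq c\psi(x_{t-k})-K\succeq c\psi(x_n)-K$. So, by \eqref{rules} again,
\begin{equation}\label{s2}
\frac12\sum_{t=n+1}^T\ell_t\succeq(Jk+1+k)\psi(x_n)-K\succeq(Jk+1)\sum_{i=1}^nD_i+\sum_{i=m+1}^n\psi(x_{i-1})-K .
\end{equation}
Also
\begin{equation}\label{s3}
\sum_{s=0}^mu(x_s)\succeq(m+1)u(z_0)+\sum_{i=1}^m(m+1-i)D_u(x_{i-1},x_i).
\end{equation}
The positions used in \eqref{s3} are $-(m+1-i)\nabla u(x_{i-1})$. Combining \eqref{s1}--\eqref{s3} with $(W-u)(x_m)\geq-K$ yields
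\begin{align*}
\sum_{t=1}^T\ell_t\succeq{}&(m+1)u(z_0)-K+\sum_{i=1}^m\Bigl[(m+1-i)D_u(x_{i-1},x_i)+(W-u)(x_{i-1})\Bigr]\\
&+\sum_{i=m+1}^n\bigl[D_i+\psi(x_{i-1})\bigr]+\sum_{i=n+1}^T\frac{\ell_i}2 .
\end{align*}
Apply \eqref{primal}, integrating in the order $x_T,\dots,x_1$. Each $i>n$ contributes a factor at most $K$, by (A1). So does each $m<i\leq n$, by Lemma \ref{elem} and the boundedness of $\psi^{3d}e^{-\psi}$. Each $i\leq m$ contributes at most $j^{-d/2}e^{e_j}$ with $j=m+1-i$, by (ii). As $T-m$ is constant, we obtain
\[
C_T(z;\phi)\geq a_m+(m+1)u(z_0)-\sum_{j=1}^me_j-K .
\]
It remains to use (i), the boundedness of $\min\{v,\Lambda\}$, and $a_T-a_m=O(\log T)$.
\end{proof}

We turn to the upper bound. Let $z\oplus y$ be the history obtained from $z$ by dropping the first entry and appending $y$. Set $C_0=0$.

\begin{lemma}\label{onestep}
Let $q$ be a bounded probability density with compact support and mean $z_0$. Let $g$ be continuous on that support, with $C_{T-1}(z\oplus y)\leq g(y)$ there. Then
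\[
C_T(z)\leq\int\bigl(\ell(z,y)+\log q(y)+g(y)\bigr)q(y)\,dy .
\]
\end{lemma}

\begin{proof}
Conditioning on $X_1$ gives, for every strategy,
\[
\E_ze^{-L_T^\phi}\geq\int_{\{q>0\}}e^{-\phi_1\cdot(y-z_0)-\ell(z,y)-\log q(y)-g(y)}q(y)\,dy .
\]
Apply Jensen's inequality. The term containing $\phi_1$ has mean zero.
\end{proof}

For $\rho>0$, let $C_T^\rho(x)$ be the supremum of $C_T(z)$ over histories with $z_0=x$ whose consecutive entries are at distance at most $\rho$. Let $V^\rho(x)$ be the maximum of $\ell(y_0,\dots,y_k)$ subject to $|y_i-x|\leq k\rho$ for all $i$. Then $V^\rho$ is continuous and tends to $V$ as $\rho\to0$. Suppose that $q$ is bounded, has mean $x$ and is supported within distance $\rho$ of $x$, and that $g$ is a continuous majorant of $C_{T-1}^\rho$ on its support. Lemma \ref{onestep} then gives
\begin{equation}\label{step}
C_T^\rho(x)\leq V^\rho(x)+\int(\log q+g)\,q\,dy .
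\end{equation}
Define the upper semicontinuous function
\[
w^\rho(x)=\limsup_{T\to\infty,\ y\to x}\frac{C_T^\rho(y)-a_T}{T},
\]
where $y=x$ is allowed in the limit.

\begin{lemma}\label{finite}
The function $w:=w^\rho$ is finite, does not depend on $\rho$, and dominates every subsolution. If $T_j\to\infty$ and $(z^j)$ is a bounded sequence of histories with $z_0^j\to x$, then
\begin{equation}\label{limsup}
\limsup_j\frac{C_{T_j}(z^j)-a_{T_j}}{T_j}\leq w(x).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{lower}, $w^\rho$ dominates every subsolution, so $w^\rho>-\infty$. Fix $x$ and let $b$ be as in \eqref{barrier}. We prove by induction that, for a suitable $K_1$,
\begin{equation}\label{apriori}
C_T^\rho(x+\xi)\leq a_T+T\bigl(b(\xi)+K_1\bigr),\qquad\xi\in(-1,1)^d .
\end{equation}
The case $T=0$ is trivial. Put $h=\min\{1/4,\rho/\sqrt d\}$. Let $q$ be uniform on the box with centre $x+\xi$ and half-sides $h(1-\xi_i^2)/\sqrt T$. On this box, $\log q=\frac d2\log T+b(\xi)-d\log2h$. Each of its points $x+\xi'$ satisfies $1-\xi_i'^2\geq(1-\xi_i^2)/2$, so $\partial_{ii}b(\xi')\leq16(1-\xi_i^2)^{-2}$. By Taylor's formula, the $q$-mean of $b(\cdot-x)$ is at most $b(\xi)+d/T$. Hence \eqref{step} completes the induction with $K_1=\max_{x+[-1,1]^d}V^\rho-d\log2h+d$. Thus $w^\rho(x)<\infty$.

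Next let $0<s\leq\rho$. Apply Lemma \ref{onestep} $k$ times, with $q$ uniform on a ball of radius $s$ and $g$ constant. For $z$ in a bounded set this gives
\[
C_T(z)\leq K+\sup_{|y-z_0|\leq ks}C_{T-k}^\rho(y),
\]
with $K$ depending on $s$ and on the set. So the left side of \eqref{limsup} is at most $\max_{|y-x|\leq ks}w^\rho(y)$. Letting $s\to0$ proves \eqref{limsup} with $w^\rho$ on the right, for every $\rho$. In particular $w^{\rho'}\leq w^\rho$ for all $\rho,\rho'$.
\end{proof}

\begin{lemma}\label{visc}
If $g\in C^2$ and $w-g$ has a local maximum at $x$, then $\nabla^2g(x)$ is positive definite and
\begin{equation}\label{test}
w(x)\leq V(x)+\M[g](x).
\end{equation}
Moreover, $w$ is a subsolution.
\end{lemma}

\begin{proof}
After adding a constant and $|\cdot-x|^4$ to $g$, we may assume that $g(x)=w(x)$ and that $w<g$ at all other points of a closed ball $\mathcal B$ centred at $x$. Fix $\rho$ and put
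\[
M_T=\sup_{\mathcal B}\bigl(C_T^\rho-a_T-Tg\bigr).
\]
This is finite by \eqref{apriori} and $C_T\geq0$. The definition of $w$ and compactness give $\limsup M_T/T=0$. So, for each $j$, the sequence $M_T+T/j$ is unbounded above. Choose $T_j\geq j$ at which it is positive and at least as large as its preceding term. Then
\[
M_{T_j}\geq-T_j/j,\qquad M_{T_j-1}\leq M_{T_j}+1/j .
\]
Let $y_j\in\mathcal B$ attain the supremum $M_{T_j}$ up to $1/j$. Every cluster point $y$ of $(y_j)$ satisfies $w(y)\geq g(y)$, so $y_j\to x$.

Let $\xi$ be a centred random vector with a bounded, compactly supported density $q_0$ and covariance matrix $\Sigma$. For large $j$ we apply \eqref{step} at $y_j$ with $T=T_j$. We take the density of $y_j+\xi/\sqrt T$ as $q$, and $a_{T-1}+(T-1)g+M_{T-1}$ as the majorant. Since $\int q\log q=a_T-a_{T-1}+\int q_0\log q_0$, we obtain
\[
g(y_j)\leq V^\rho(y_j)+\int q_0\log q_0+(T_j-1)\Bigl(\E g\bigl(y_j+\xi/\sqrt{T_j}\bigr)-g(y_j)\Bigr)+\frac2j .
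\]
Letting $j\to\infty$ and then $\rho\to0$ gives $w(x)\leq V(x)+\int q_0\log q_0+\frac12\operatorname{tr}(\Sigma\nabla^2g(x))$. Now take for $q_0$ a centred Gaussian density conditioned on larger and larger centred balls. For every positive definite $\Sigma$ this yields
\[
w(x)\leq V(x)-\tfrac12\log\det(2\pi e\Sigma)+\tfrac12\operatorname{tr}\bigl(\Sigma\nabla^2g(x)\bigr).
\]
If $\nabla^2g(x)$ had a nonpositive eigenvalue, the right side would be unbounded below. So $\nabla^2g(x)$ is positive definite, and $\Sigma=\nabla^2g(x)^{-1}$ gives \eqref{test}.

Convexity follows by a known argument, see \cite{all}, which we recall. Suppose $w$ is not convex. After a rigid change of coordinates $y=(y_1,y')$ and the subtraction of an affine function, we have $w(0)=0$, $w(s_-,0)<0$ and $w(s_+,0)<0$ for some $s_-<0<s_+$. By upper semicontinuity, $w$ is below a negative constant on both ends of a thin cylinder $[s_-,s_+]\times\{|y'|\leq s\}$. Take $g(y)=-\eta y_1^2+N|y'|^2$ with $\eta>0$ small and $N$ large. Then $w-g$ is negative on the boundary of the cylinder and vanishes at $0$, so it has an interior maximum. This is impossible, because $\nabla^2g$ is not positive definite.

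Finally, suppose $w$ has a second-order Taylor polynomial $P$ at $x$. Apply \eqref{test} to $g=P+\eta|\cdot-x|^2$ and let $\eta\to0$. This gives $w(x)\leq V(x)+\M[w](x)$.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part 1.} By Lemmas \ref{finite} and \ref{visc}, $w$ is the largest subsolution. By Lemma \ref{subs}(a),(d), $w/G\to1$ at infinity.

For \eqref{MA} we use the bump construction of Perron's method \cite{cil}. Suppose $w$ has a second-order Taylor polynomial $P$ at $x$ and $w(x)<V(x)+\M[w](x)$. Put $g=P-\eta|\cdot-x|^2+\kappa$. Choose $\eta>0$ small, then a small closed ball $\mathcal B$ around $x$, and then $\kappa>0$ small. In this way $g$ is convex, $g<V+\M[g]$ on $\mathcal B$, and $g<w$ on $\partial\mathcal B$. The function equal to $\max\{w,g\}$ on $\mathcal B$ and to $w$ elsewhere is locally convex, hence convex. It is a subsolution as in Lemma \ref{subs}(b), and it exceeds $w$ at $x$. This contradiction proves \eqref{MA}.

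Let $v$ be a convex $C^2$ solution with $v/G\to1$. Then $v\leq w$. For $\delta\in(0,1)$, the function $(1-\delta)w-v$ tends to $-\infty$ at infinity, so it attains its maximum at some $x$. By \eqref{test} with $g=v/(1-\delta)$, we have $w(x)\leq v(x)-\frac d2\log(1-\delta)$. Hence, everywhere,
\[
(1-\delta)w-v\leq-\delta\min w-\tfrac d2\log(1-\delta).
\]
Letting $\delta\to0$ gives $w\leq v$.

\emph{Part 2.} The lower bound is Lemma \ref{lower} with $v=w$ and $\Lambda$ large. The locally uniform upper bound follows from \eqref{limsup} and the continuity of $w$.

\emph{Part 3.} Put $\xi_T=-\phi_1^T/T$. Fix $y$ and a closed ball $\mathcal B$ centred at $y$. On at least half of $\mathcal B$ we have $\xi_T\cdot(y'-y)\geq0$, and $p(z,\cdot)$ is bounded away from zero on $\mathcal B$. Condition on $X_1=y'$, restrict to that half, and apply part 2 to the remaining $T-1$ periods. This gives
\[
C_T(z;\phi^T)\leq a_T-T\xi_T\cdot(y-z_0)+T\max_{\mathcal B}w+o(T).
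\]
Compare with \eqref{expansion} and shrink $\mathcal B$. We find $\limsup_T\xi_T\cdot(y-z_0)\leq w(y)-w(z_0)$ for every $y$. So $(\xi_T)$ is bounded and all its cluster points lie in $\partial w(z_0)$.

\emph{Part 4.} Let $\Lambda=\min_{\mathcal S}w$, which exists because $w\to\infty$ at infinity. The lower bound follows from Lemma \ref{lower}, which is uniform in $z$. For each $\eta>0$ there is a compact set of histories, of positive probability, on which $w(z_0)\leq\Lambda+\eta$. Restricting the expectation to this set and applying part 2 gives the upper bound.
\end{proof}

Next we check the assumptions in models (L) and (N). In both cases $f$ is continuous, positive and bounded by $Ke^{-|y|/K}$, which gives (A1). In (N), (A2) is assumed. The function $\ell(x,\cdot)$ is convex and equals $V(x)\geq G(x)$ at $x$, so a Borel choice of subgradients gives (A3).

In (L), put $H=-\log f$. Then $V(x)=H(Bx)$, which is confining because $B$ is invertible. Let $\underline H$ be the largest convex minorant of $H$, so that $G(x)=\underline H(Bx)$. If $\theta(x)$ is a Borel choice of subgradient of $\underline H$ at $Bx$, then
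\[
\ell(y_0,\dots,y_k)\geq\underline H\Bigl(y_k-\sum_{i=1}^kA_iy_{k-i}\Bigr)\geq G(y_0)+\theta(y_0)\cdot\Bigl(y_k-y_0-\sum_{i=1}^kA_i(y_{k-i}-y_0)\Bigr).
\]
The last bracket is linear in the increments $y_i-y_{i-1}$, so (A3) holds.

\begin{proof}[Proof of Corollary \ref{linear}]
The map $v\mapsto v(B\,\cdot)+\log|\det B|$ is an order-preserving bijection from the subsolutions for $H$ to those for $V=H(B\,\cdot)$. Hence $w(x)=w_f(Bx)+\log|\det B|$.
\end{proof}

For the two remaining theorems we need the usual weak duality inequality. Let $e^{-F}$ be the density of $(X_1,\dots,X_T)$. Let $Q$ be a law with density $q$ under which $X$ is a martingale with the same initial value. Then
\begin{equation}\label{dual}
C_T\leq\E_Q[\log q+F].
\end{equation}
Indeed, suppose that this relative entropy and $\E e^{-L_T^\phi}$ are finite. Young's inequality gives $\E_Q(L_T^\phi)^-<\infty$. A martingale transform whose terminal value has an integrable negative part is a martingale \cite{js}, so $\E_QL_T^\phi=0$. Jensen's inequality now gives \eqref{dual}.

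\begin{proof}[Proof of Theorem \ref{weak}]
For $\gamma\geq1/2$ the model is of type (N), and Theorem \ref{main} applies. Let $\gamma<1/2$ and $R=T^{1/(2-2\gamma)}$, so that $R\leq T\leq R^2$. We may assume $R\geq2$. We must show that $C_T=\frac T2\log R+O(T)$. Up to the gain of a strategy, $F$ equals
\begin{equation}\label{Fweak}
\frac12\sum_{t=1}^T\Bigl[(\Delta x_t)^2+\alpha^2|x_{t-1}|^{2\gamma}+\log2\pi\Bigr].
\end{equation}

For the lower bound, put $\kappa=\min\{1,\alpha^2\}/4$ and $\lambda=\kappa R/T\leq1$. We have
\[
\sum_{t=1}^T(\Delta x_t)^2=x_T^2-2\sum_{t=1}^Tx_{t-1}\Delta x_t\succeq\frac1T\sum_{t=1}^Tx_{t-1}^2 .
\]
Considering $|x|\leq R$ and $|x|>R$ separately, we see that $\kappa(|x|^{2\gamma}+x^2/T)\geq\lambda|x|\geq\lambda\psi(x)-1$. Apply these two facts to one half of \eqref{Fweak}, and then use \eqref{rules}. This gives
\[
F\succeq\sum_{t=1}^T\Bigl[\kappa(\Delta x_t)^2+\kappa|x_{t-1}|^{2\gamma}+\lambda(T-t)D_t\Bigr]-T .
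\]
Integrate backwards in \eqref{primal}, and write $j=T-t$. The integral over $x_t$ is always at most $K$, thanks to the first term. If $\lambda j\geq1$, Lemma \ref{elem} bounds it by $K(\lambda j)^{-1/2}$, because $\psi(x)^3e^{-\kappa|x|^{2\gamma}}$ is bounded. So it is at most $K(\lambda j)^{-1/2}$ for every $j\geq1$, and
\[
C_T\geq\frac12\sum_{j=1}^{T-1}\log(\lambda j)-KT\geq\frac T2\log R-KT .
\]

For the upper bound, we use a martingale whose pull towards $0$ is balanced by one rare large jump. Let $\tau$ be geometric on $\{1,2,\dots\}$ with parameter $R^{-2}$. Let $\xi_t$ be i.i.d.\ $N(0,1/R)$ and independent of $\tau$. Let $Q$ be the law of the process given by $X_0=0$ and
\[
X_t=m_tX_{t-1}+\xi_t,\qquad
m_t=\begin{cases}1-R/(R^2-1)&\text{if }t<\tau,\\ 1+R&\text{if }t=\tau,\\ 1&\text{if }t>\tau.\end{cases}
\]
Given $(\xi_s,1_{\{\tau=s\}})_{s<t}$, the factor $m_t$ has mean $1$. So $X$ is a martingale in this filtration, and hence in its own.

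Conditionally on $\tau$, the vector $(X_1,\dots,X_T)$ is centred Gaussian with density at most $R^{T/2}$. Therefore $q\leq R^{T/2}$. For $t<\tau$ we have $0\leq m_t\leq1-1/R$, so the conditional variance of $X_t$ is at most $1$. For $\tau\leq t\leq T$ it is at most $(1+R)^2+T/R\leq4R^2$. The event $\{\tau\leq T\}$ has probability at most $TR^{-2}=R^{-2\gamma}$. Thus, for $t\leq T$,
\[
\E_Q|X_t|^{2\gamma}\leq1+R^{-2\gamma}(4R^2)^\gamma\leq3,\qquad
\E_Q\sum_{t=1}^T(\Delta X_t)^2=\E_QX_T^2\leq1+4T .
\]
The gain omitted in \eqref{Fweak} is $Q$-integrable with mean zero. So \eqref{dual} gives $C_T\leq\frac T2\log R+KT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{long}]
For $0\leq s\leq t$, put $y_{t,s}=\sum_{i=1}^sr_{t-i}\Delta x_i$. The map from prices to noise has Jacobian $1$, so $F=-\sum_t\log f(y_{t,t})$.

Let the increments be i.i.d.\ $N(0,S_T^{-2})$ under $Q$. Then $q\leq S_T^T$, and each $y_{t,t}$ is centred Gaussian with variance at most $1$. So \eqref{dual} gives $C_T\leq T\log S_T+KT$.

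For the lower bound, choose $c>0$ with $-\log f\geq2c\psi-K$. The rules \eqref{rules} also apply to $s\mapsto y_{t,s}$, whose increments are multiples of $\Delta x_s$. Since $\sum_{s=1}^tr_{t-s}^2\leq S_T^2$, they give
\[
\psi(y_{t,t})\succeq\sum_{s=1}^tD_\psi(y_{t,s-1},y_{t,s}),\qquad
\psi(y_{t,t})\succeq\sum_{s=1}^t\frac{r_{t-s}^2}{S_T^2}\,\psi(y_{t,s-1}).
\]
Fix $s$ and put $\sigma_s=S_{T-s+1}$. The weights $\nu_t=r_{t-s}^2/\sigma_s^2$, $s\leq t\leq T$, sum to $1$. The quantity $P_s=\sum_{t=s}^T\nu_t\psi(y_{t,s-1})\geq1$ depends only on $x_1,\dots,x_{s-1}$. By Lemma \ref{elem}, the bound $\omega(\sqrt\nu\,y)\geq\nu\omega(y)$ for $\nu\in[0,1]$, and Jensen's inequality,
\[
\sum_{t=s}^TD_\psi(y_{t,s-1},y_{t,s})\geq\frac{\omega(\sigma_s\Delta x_s)}{16}\sum_{t=s}^T\frac{\nu_t}{\psi(y_{t,s-1})^3}\geq\frac{\omega(\sigma_s\Delta x_s)}{16P_s^3}.
\]
Consequently,
\[
F\succeq c\sum_{s=1}^T\left[\frac{\omega(\sigma_s\Delta x_s)}{16P_s^3}+\frac{\sigma_s^2}{S_T^2}P_s\right]-KT .
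\]
Integrate backwards in \eqref{primal}. By Lemma \ref{elem}, the integral over $x_s$ is at most
\[
\frac{K}{\sigma_s}P_s^3\exp\Bigl(-c\frac{\sigma_s^2}{S_T^2}P_s\Bigr)\leq\frac K{S_T}\Bigl(\frac{S_T}{\sigma_s}\Bigr)^7 .
\]
Hence $C_T\geq T\log S_T-7\sum_{n=1}^T\log(S_T/S_n)-KT$. The condition $S_{2n}\leq KS_n$ gives $\log(S_T/S_n)\leq K(1+\log(T/n))$. Since $\sum_{n=1}^T\log(T/n)\leq T$, the theorem follows.
\end{proof}

\end{document}
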